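# Trip-Vehicle Assignment in Fixed Dimension: An $\mathcal O(k^{1/4})$-Approximation in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Ride-Sharing Assignment Problem, $m$ vehicles must serve $n\le mk$ requests, at most $k$ each, with minimum total travel distance. The best known approximation ratio in terms of $k$ is $\mathcal O(\sqrt k)$. It is proved for arbitrary metrics, although the algorithms are tested in the plane. We ask how the exponent of $k$ depends on the dimension. When the origins have fixed Euclidean or doubling dimension $d>1$, we give a deterministic $\mathcal O(k^{1/2-1/(2d)})$-approximation algorithm. In the plane, the ratio is $\mathcal O(k^{1/4})$. For the overbooked case $n>mk$, where $mk$ requests must be chosen and served, a randomized algorithm attains the same ratio up to a factor of $\mathcal O(\log^4 n)$. Assuming the planted dense subhypergraph conjecture, we prove two lower bounds in $\mathbb R^d$ for every fixed $d\ge2$. In the overbooked case our exponent is optimal, and for $n=mk$ no exponent below $\frac12-\frac1{d+1}$ is possible.

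## Introduction

A ride-sharing platform saves distance by putting compatible passengers in one vehicle. Compatibility has two sides, since both the origins and the destinations of a group must be cheap to visit. The Ride-Sharing Assignment Problem (RSAP) of Bei and Zhang (2018) isolates this difficulty.

The input consists of $n$ requests $(s_i,t_i)$, a set $U$ of $m$ vehicle locations, and a capacity $k$. A route starts at its vehicle and visits the origin $s_i$ of each assigned request before its destination $t_i$. We seek routes such that:

- no vehicle serves more than $k$ requests;
- exactly $\min\{n,mk\}$ requests are served, each by one vehicle;
- the total length is minimum.

For $n\le mk$, this is the usual RSAP. We also allow the *overbooked* case $n>mk$, in which the platform must fill its seats.

Zhao, Xiao, and Su (2026) obtained an $\mathcal O(\sqrt k)$-approximation for $n=mk$. Their proof covers all metrics, while all their test instances lie in the Euclidean plane. This suggests a question: *what is the right exponent of $k$ when the instance has low dimension?*

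Their $\mathcal O(\sqrt k)$ method lists the origins and the destinations of a group in a common order, which can be expensive even on a line. The $k$ requests $(i/\sqrt k,\,j/\sqrt k)$ with $1\le i,j\le\sqrt k$ admit a route of constant length, but every common order costs $\Omega(\sqrt k)$. A different method is therefore needed.

### Related Work

Bei and Zhang (2018) studied $k=2$. Luo and Spieksma (2022) obtained the ratio $2k-1$, and Luo et al. (2022) obtained $\mathcal O(\sqrt k)$ when $n=mk$ and $k$ is a power of 2. Zhao, Xiao, and Su (2026) achieved $\mathcal O(\min\{\sqrt k,\sqrt{n/k}\})$ for $n=mk$ and $\mathcal O(\sqrt k\log\max\{n,m\})$ for $n<mk$. The logarithm comes from the airport and railway problem (ARP), and the constant-factor ARP algorithm of Zhao and Xiao (2026b) removes it.

The factor $\sqrt k$ also appears for dial-a-ride (Charikar and Raghavachari 1998) and Steiner $k$-forest (Gupta et al. 2010). For Steiner $k$-forest in general metrics, it is optimal under the Strongish Planted Clique Hypothesis (Manurangsi, Rubinstein, and Schramm 2021). Bateni and Hajiaghayi (2012) gave evidence that this problem stays hard in Euclidean spaces of sufficiently large constant dimension.

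With $\nu$ distinct locations, both problems admit the ratios $\nu^{0.3+\varepsilon}$ (Chlamtáč 2026) and $\tilde{\mathcal O}(\nu^{1/4})$ (Zhao and Xiao 2026a). In the plane, rounding to a grid of $k^{4/3}$ points and applying the latter bound leads only to the exponent $1/3$.

### Our Contributions

Our algorithms assume that the origins have fixed dimension $d>1$. The destinations and vehicles may lie anywhere in the metric. The results are as follows (see Table 1).

1. **Case $n\le mk$.** ALG.A is deterministic and has ratio $\mathcal O(k^{1/2-1/(2d)})$, with no logarithmic factor.
2. **Case $n>mk$.** ALG.B is randomized and has expected ratio $\mathcal O(k^{1/2-1/(2d)}\log^4n)$.
3. **Lower bounds.** Assume the planted dense subhypergraph conjecture (Conjecture 1), and consider $\mathbb R^d$ with $d\ge2$. For $n>mk$, the exponent $\frac12-\frac1{2d}$ is optimal, even with one vehicle. For $n=mk$, the exponent is at least $\frac12-\frac1{d+1}$, so a gap remains in this case.

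| Case | Previous exponent (all metrics) | Our exponent | Conditional lower bound |
|---|---|---|---|
| $n\le mk$, plane | $1/2$ | $1/4$ | $1/6$ |
| $n\le mk$, $\mathbb R^d$ | $1/2$ | $\frac12-\frac1{2d}$ | $\frac12-\frac1{d+1}$ |
| $n>mk$, $\mathbb R^d$ | – | $\frac12-\frac1{2d}$ | $\frac12-\frac1{2d}$ |

Table 1: Exponents of $k$ in the approximation ratio, ignoring logarithmic factors.

## Notation

Let $G$ be the complete graph on $V=U\cup S\cup T$, where $S$ and $T$ are the sets of origins and destinations. Its weight function $w$ is a metric in which distinct vertices may be at distance zero. We identify the requests with $[n]=\{1,\dots,n\}$ and write OPT for the optimal total length. For $A\subseteq V$, let $\mathrm{mst}(A)$ be the weight of a minimum spanning tree of $G[A]$.

Doubling the edges of a connected multigraph $H$ gives a closed walk of weight $2w(H)$, which we call a *tour* of $H$. Shortcutting the tour and cutting it into pieces give two facts:

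- **(F1)** Every $A\subseteq V(H)$ has $\mathrm{mst}(A)\le2w(H)$.
- **(F2)** For every $\delta>0$, the set $V(H)$ splits into at most $1+2w(H)/\delta$ sets of diameter at most $\delta$.

A *bundle* is a nonempty set $X$ of at most $k$ requests. Its *tree* is a minimum spanning tree on its origins and destinations, and $c(X)$ is the weight of this tree. A *bundling* $\mathcal B$ of a request set is a partition into bundles, and $c(\mathcal B)=\sum_{X\in\mathcal B}c(X)$.

The origins have *dimension $d$* if there is a constant $\Gamma$ with the following property. For all $0<\delta\le\Delta$, a set of origins with diameter at most $\Delta$ and pairwise distances greater than $\delta$ has at most $\Gamma(\Delta/\delta)^d$ elements. This holds in $\mathbb R^d$ with $\Gamma=3^d$, and in doubling dimension $d$ with $\Gamma=4^d$. We fix $d>1$ and $\Gamma$, let hidden constants depend on them, and set
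$$\rho=k^{1/2-1/(2d)}.$$

The following estimate is classical (cf. Few 1955).

**Lemma 1.** *A set $A$ of at most $k$ origins with diameter at most $\Delta$ has $\mathrm{mst}(A)=\mathcal O(\rho^2\Delta)$.*

*Proof.* Among any $j\ge2$ points of $A$, two are within distance $2(\Gamma/j)^{1/d}\Delta$. Join them, delete one, and repeat. The resulting tree has weight $\mathcal O(\Delta\sum_{j\le k}j^{-1/d})=\mathcal O(k^{1-1/d}\Delta)$. □

## An Algorithm for Case $n\le mk$

ALG.A first computes a bundling without looking at the vehicles. It then packs the bundles into the vehicles.

### Computing the Bundles

Consider an optimal route of length $C$, and partition the origins into cells of radius $C/\rho$. The route meets only $\mathcal O(\rho)$ cells, so we can afford to treat the cells separately. Within a cell, *any* $k$ origins can be connected at cost $\mathcal O(\rho C)$ by Lemma 1. Hence the requests of a cell can be grouped by destination alone.

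The idea of fixing a cheap set on one side and optimizing the other side is used by Gupta et al. (2010), and in the block candidates of Zhao and Xiao (2026a). Here the geometry supplies the cheap sets.

The length $C$ is unknown and differs between routes. We handle this with the *prize-collecting Steiner forest* (PCSF) problem, which minimizes the weight of a forest plus a penalty for each given pair left unconnected. It has a deterministic 3-approximation (Hajiaghayi and Jain 2006). Algorithm 1 doubles the penalty and the cell radius together.

**Algorithm 1: BUNDLE**

1. Make each request with $w(s_i,t_i)=0$ a singleton bundle. Let $Q_0$ contain the other requests, and set $\theta_0=\min_{i\in Q_0}w(s_i,t_i)/k$.
2. For $j=0,1,\dots$, while $Q_j\ne\emptyset$:
   - (a) Set $\theta_j=2^j\theta_0$ and $\delta_j=k^{1/d}\theta_j$.
   - (b) Choose a maximal set of *centers* among the origins of $Q_j$ with pairwise distances greater than $\delta_j$. Partition $Q_j$ into *cells* by assigning each origin to a nearest center.
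   - (c) For each cell, compute a 3-approximate PCSF solution in $G$ for its requests, with penalty $\theta_j$ each. While the cell has an unconnected request with $w(s_i,t_i)\le\theta_j$, add the edge $s_it_i$.
   - (d) For each cell and each tree $K$ of its forest, list the requests of the cell that $K$ connects. Use the order in which a tour of $K$ first visits their destinations. Cut the list into bundles of size $k$ and at most one smaller bundle.
   - (e) Let $Q_{j+1}$ contain the requests not yet bundled.
3. Return the set $\mathcal B$ of all bundles.

Step (c) ensures that the number of rounds is polynomial, and its added edges do not increase the PCSF objective. Let $W_j$ be the total weight of the forests in round $j$, and let $P_j=W_j+\theta_j|Q_{j+1}|$.

Fix an arbitrary bundling $\mathcal B^*$ of $[n]$. Since $w(s_i,t_i)\le c(X)$ whenever $i\in X$, we have
$$\frac1k\sum_{i\in[n]}w(s_i,t_i)\le c(\mathcal B^*).\tag{1}$$

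**Lemma 2.** *We have $c(\mathcal B)=\mathcal O\big(c(\mathcal B^*)+\sum_jP_j\big)$.*

*Proof.* Consider a tree $K$ in round $j$. Its smaller bundle costs at most $2w(K)$ by (F1). We connect each bundle $X$ of size $k$ in three parts.

- Its destinations are joined along the tour. Over all bundles of $K$, this costs at most $2w(K)$.
- Its origins have diameter at most $2\delta_j$. By Lemma 1, joining them costs $\mathcal O(\rho^2\delta_j)=\mathcal O(k\theta_j)$.
- Its shortest request links the two sides, at cost at most $\frac1k\sum_{i\in X}w(s_i,t_i)$.

Round $j$ creates at most $|Q_j|/k$ bundles of size $k$. By (1),
$$c(\mathcal B)\le4\sum_jW_j+\mathcal O\Big(\sum_j\theta_j|Q_j|\Big)+c(\mathcal B^*).$$
Finally, $\theta_0|Q_0|\le c(\mathcal B^*)$ by (1), and $\theta_j|Q_j|=2\theta_{j-1}|Q_j|\le2P_{j-1}$ for $j\ge1$. □

**Lemma 3.** *We have $\sum_jP_j=\mathcal O(\rho)\cdot c(\mathcal B^*)$.*

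*Proof.* Let $X\in\mathcal B^*$ meet $Q_j$, and let $C=c(X)$. A set of origins of diameter at most $\delta_j$ meets at most $3^d\Gamma$ cells, because the centers of these cells have diameter at most $3\delta_j$. By (F2), $X$ meets $\mathcal O(1+C/\delta_j)$ cells.

We build PCSF solutions for round $j$ as follows. For each such $X$, either pay the penalties of $X\cap Q_j$, or buy the tree of $X$ in every cell that $X$ meets. Therefore,
$$P_j\le\mathcal O(1)\sum_{X\in\mathcal B^*:\,X\cap Q_j\ne\emptyset}\min\Big\{k\theta_j,\ c(X)+\frac{c(X)^2}{\delta_j}\Big\}.$$

We sum the terms of one bundle $X$ over all rounds. Set $\theta^*=\rho C/k$. The rounds with $\theta_j\le\theta^*$ contribute at most $2k\theta^*=2\rho C$.

In the other rounds, we use the second term of the minimum. We have $C^2/\delta_j=\rho C\,\theta^*/\theta_j$, and these values sum to at most $2\rho C$. Moreover, $X\cap Q_j\neq\emptyset$ implies $\theta_j<2C$. This follows from the choice of $\theta_0$ if $j=0$, and from Step (c) otherwise. Hence there are at most $2+\log_2k$ such rounds.

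The total for $X$ is at most $(4\rho+2+\log_2k)C=\mathcal O(\rho C)$. □

### Routing the Bundles

There may be many more bundles than vehicles. Algorithm 2 merges them along an auxiliary graph $F$.

**Algorithm 2: ROUTE**

*Input:* a bundling $\mathcal B$ of a set $Q\subseteq[n]$, and a multigraph $F$ on $V$.

1. Let $H$ be the union, with multiplicities, of $F$ and the trees of all bundles. Mark one origin in each bundle.
2. In each component of $H$, order the bundles by the first visits of a tour to their marks. List the requests bundle by bundle. Cut the list into *blocks* of size $k$ and at most one smaller block.
3. For each block $Y$, let $H_Y$ consist of the trees of the bundles meeting $Y$, together with the part of the tour between the first and last of their marks.
4. Match the blocks to distinct vehicles at minimum cost, where $(Y,u)$ costs the distance from $u$ to $V(H_Y)$.
5. Each matched vehicle moves to the nearest vertex of $H_Y$ and follows a tour of $H_Y$ twice. It picks up $Y$ on the first pass and delivers $Y$ on the second.

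An *assignment* is a map $\sigma:Q\to U$ that gives each vehicle at most $k$ requests. Let $L(\sigma)=\sum_{i\in Q}w(s_i,\sigma(i))$. The next proof extends the matching argument of Zhao, Xiao, and Su (2026, Lemma 4).

**Lemma 4.** *Let $\sigma$ be an assignment. Suppose that either*

*(i) every component of $H$ contains a multiple of $k$ requests of $Q$, or*

*(ii) $s_i$ and $\sigma(i)$ lie in the same component of $H$ for all $i\in Q$.*

*Then ROUTE serves $Q$ with total length at most $17w(H)+L(\sigma)/k$.*

*Proof.* Each $H_Y$ is connected and contains all endpoints of $Y$. A bundle meets at most two blocks, and different blocks use non-overlapping parts of the tours. Thus $\sum_Yw(H_Y)\le2c(\mathcal B)+2w(H)\le4w(H)$, and the double tours cost at most $16w(H)$.

To bound the matching, set $x(Y,u)=|Y\cap\sigma^{-1}(u)|/k$. This fractional matching costs at most $L(\sigma)/k$ and fully covers every block of size $k$. In case (i), there are no other blocks.

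In case (ii), consider a component $K$ with $n_K$ requests and $m_K$ vehicles. We have $\lceil n_K/k\rceil\le m_K$. Its smaller block lacks $\lceil n_K/k\rceil-n_K/k<1$ units, while its vehicles have $m_K-n_K/k$ unused units. We can therefore complete this block within $K$ at cost at most $w(K)$.

By integrality of bipartite matching, Step 4 costs at most $L(\sigma)/k+w(H)$. □

ALG.A applies ROUTE to the output of BUNDLE, with the following choice of $F$.

**If $n=mk$,** let $F$ be a 2-approximately lightest spanning forest of $G[S]$ whose tree sizes are divisible by $k$ (Goemans and Williamson 1995). Shortcutting the optimal routes gives such a forest, so $w(F)\le2\,\mathrm{OPT}$. Condition (i) holds, and the optimal assignment has $L(\sigma)\le k\cdot\mathrm{OPT}$.

**If $n<mk$,** we use the ARP. It asks for a partition of a metric space into trees with a bounded number of vertices and one opened vertex each, minimizing edge weights plus opening costs. It has a polynomial-time constant-factor approximation (Zhao and Xiao 2026b). Apply this to $U\cup S$ with size bound $k+1$, opening cost zero on $U$, and a prohibitive opening cost on $S$. Shortcutting the optimal routes shows that the returned forest has $w(F)=\mathcal O(\mathrm{OPT})$. Assign each request to the opened vehicle of its tree. Then (ii) holds and $L(\sigma)\le k\,w(F)$.

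In both cases, the optimal groups form a bundling $\mathcal B^*$ with $c(\mathcal B^*)\le\mathrm{OPT}$. Lemmas 2, 3, and 4 now give our first theorem.

**Theorem 1.** *For the RSAP with $n\le mk$ and origins of fixed dimension $d>1$, ALG.A is a deterministic polynomial-time $\mathcal O(k^{1/2-1/(2d)})$-approximation algorithm.*

**Remark 1.** In non-preemptive dial-a-ride, one vehicle serves all $n$ requests and carries at most $k$ at a time. Gupta et al. (2010) show that some route within a factor $\mathcal O(\log n)$ of optimal serves the requests in consecutive batches of size at most $k$. These batches form a bundling. Serving the output of BUNDLE one bundle at a time, along a tour of a minimum spanning tree of $G$, therefore gives the ratio $\mathcal O(\rho\log n)$ for origins of dimension $d$.

## An Algorithm for Case $n>mk$

ALG.B must also choose the requests. For a vertex $v$ and a request set $X$, let $c_v(X)$ be the weight of a minimum spanning tree on $v$ and the endpoints of $X$. We first find one bundle with a low cost per request.

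**Lemma 5.** *Given $v\in V$, a nonempty $Q\subseteq[n]$, and $h\in[k]$, the minimum of $c_v(X)/|X|$ over $X\subseteq Q$ with $1\le|X|\le h$ can be approximated within $\mathcal O(\rho\log n)$ in polynomial time.*

*Proof.* Let $X^*$ be optimal, with $a=|X^*|$ and $C=c_v(X^*)$. If $C=0$, a single request is optimal, so assume $C>0$. By (F2), some $s\in S$ has $w(v,s)\le C$ and is within distance $C/\rho$ of at least $a/(3\rho)$ origins of $X^*$. Define
$$D=\{i\in Q:\ w(s,s_i)\le C/\rho,\ w(v,t_i)\le C\}.$$
There are at most $n^3$ possibilities for $D$ and $h$ for $a$. We try all of them and keep the best result.

Consider the following linear program, where $\partial A$ is the set of edges leaving $A$:
$$\min\sum_ew(e)x_e\quad\text{s.t.}\quad\sum_{i\in D}y_i=1,\quad x,y\ge0,$$
$$x(\partial A)\ge y_i\quad\text{for all }i\in D\text{ and all }A\subseteq V\setminus\{v\}\text{ meeting }\{s_i,t_i\}.$$
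It can be solved using minimum-cut separation. Since $|X^*\cap D|\ge a/(3\rho)$, its value is at most $3\rho C/a$.

Sort an optimal solution so that $y_1\ge y_2\ge\cdots$. Some index $j$ has $jy_j\ge1/(1+\ln n)$. Let $Y$ consist of the first $j$ requests. The vector $x/y_j$ is feasible for the cut relaxation of Steiner tree on $v$ and the endpoints of $Y$. A minimum spanning tree on the terminals costs at most twice the value of that relaxation (Goemans and Bertsimas 1993). Hence
$$c_v(Y)/|Y|=\mathcal O(\rho\log n)\cdot C/a.$$

If $|Y|\le a$, return $Y$. Otherwise, order $Y$ by destination along a tour of its tree, and cut off $\lfloor|Y|/a\rfloor\ge|Y|/(2a)$ consecutive sets of size $a$. Return the set $X$ whose part of the tour is lightest.

Joining the destinations of $X$ costs at most $4a\,c_v(Y)/|Y|=\mathcal O(\rho C\log n)$. Joining its origins costs $\mathcal O(\rho^2\cdot C/\rho)$ by Lemma 1. Linking both sides to $v$ costs at most $3C$. Thus $c_v(X)=\mathcal O(\rho C\log n)$ and $|X|=a$. □

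**Lemma 6.** *Given $v$, $Q$, and $0\le a\le|Q|$, we can find in polynomial time disjoint bundles in $Q$ that cover exactly $a$ requests and whose total $c_v$-cost is within $\mathcal O(\log^2n)\cdot\rho$ of the minimum.*

*Proof.* Let $C$ be the minimum. While $a'>0$ requests are still needed, apply Lemma 5 to the uncovered requests with $h=\min\{k,a'\}$.

The optimal family contains at least $a'$ uncovered requests. Restricting it to exactly $a'$ of them at most doubles its cost, by (F1). So some set of size at most $h$ has ratio at most $2C/a'$. Summing over the greedy steps loses a harmonic factor. □

To coordinate the vehicles, we sample a tree $\mathcal T$ on $V$ whose distances $w_{\mathcal T}$ dominate $w$ and exceed it by an expected factor of $\mathcal O(\log n)$ (Fakcharoenphol, Rao, and Talwar 2004; Gupta 2001).

We decompose $\mathcal T$ by recursively removing centroids. Each vertex $v$ is then the centroid of a subtree $\mathcal T_v$, and each edge lies in $\mathcal O(\log n)$ of these subtrees. The *home* of request $i$ is the first removed vertex $v$ on its path from $s_i$ to $t_i$ in $\mathcal T$. This path lies in $\mathcal T_v$. Since each request has one home, selections at different homes never conflict.

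**Algorithm 3: ALG.B**

1. Sample and root $\mathcal T$. Let $Q_v$ be the set of requests with home $v$.
2. For each $v$ and each $0\le a\le|Q_v|$, apply Lemma 6 to $(v,Q_v,a)$. Let $g_v(a)$ be the cost obtained.
3. Choose integers $0\le a_v\le|Q_v|$ with sum $mk$ that minimize
$$\Psi=\sum_vg_v(a_v)+\sum_{e\in\mathcal T}w_{\mathcal T}(e)\lceil|f_e|/k\rceil.$$
Here $f_e$ is the sum of the $a_v$ below $e$, minus $k$ times the number of vehicles below $e$.
4. Let $\mathcal B$ be the union of the chosen families. Let $F$ contain the edges of $\mathcal T$ with $f_e\ne0$, and an edge from one origin of each bundle to its home. Return ROUTE$(\mathcal B,F)$.

Step 3 is solved exactly in polynomial time by dynamic programming. The state of a subtree is the sum of its values $a_v$.

**Lemma 7.** *ALG.B returns a solution of length $\mathcal O(\Psi)$, and $\mathbb E[\Psi]=\mathcal O(\rho\log^4n)\cdot\mathrm{OPT}$.*

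*Proof.* The values $f_e$ describe an integral flow with supply $a_v$ at each $v$ and demand $k$ at each vehicle. A path decomposition gives an assignment $\sigma$ satisfying condition (ii) of Lemma 4. Each origin of a bundle $X$ is within distance $c_v(X)$ of its home $v$, and $c(X)\le2c_v(X)$. Hence $L(\sigma)\le k\Psi$ and $w(H)\le3\Psi$, which proves the first claim.

Let $R_u^*$ be the requests of vehicle $u$ in an optimal solution. Let $J_u$ be the smallest subtree of $\mathcal T$ containing $u$ and their endpoints, and set $W=\sum_uw_{\mathcal T}(J_u)$. Then $\mathbb E[W]=\mathcal O(\log n)\cdot\mathrm{OPT}$.

Take $a_v=\sum_u|R_u^*\cap Q_v|$. If $R_u^*\cap Q_v$ is nonempty, its endpoints and $v$ lie in the connected subtree $J_u\cap\mathcal T_v$. Its $c_v$-cost is thus at most $2w_{\mathcal T}(J_u\cap\mathcal T_v)$. These costs sum to $\mathcal O(W\log n)$, so Lemma 6 gives $\sum_vg_v(a_v)=\mathcal O(\rho W\log^3n)$.

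Sending each request of $R_u^*$ from its home to $u$ uses only edges of $J_u$. Therefore $\lceil|f_e|/k\rceil\le|\{u:e\in J_u\}|$, and the second sum in $\Psi$ is at most $W$. □

**Theorem 2.** *For the RSAP with $n>mk$ and origins of fixed dimension $d>1$, ALG.B runs in polynomial time and has expected approximation ratio $\mathcal O(k^{1/2-1/(2d)}\log^4n)$.*

## Lower Bounds

Consider two distributions of $r$-uniform hypergraphs on $[N]$.

- In the *null* model, each $r$-set is an edge independently with probability $p=N^{-\beta}$.
- In the *planted* model, each vertex joins a hidden set $Z$ independently with probability $N^{\gamma-1}$. Each $r$-set is then an edge independently, with probability $q=N^{-\alpha}$ if it lies in $Z$ and $p$ otherwise.

**Conjecture 1 (Planted dense subhypergraph).** *For all constants $r\ge2$, $0<\gamma\le\frac12$, and $0<\beta\gamma<\alpha<\beta<r-1$, no randomized polynomial-time test distinguishes the two models with error probability $o(1)$.*

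This is the log-density threshold of Bhaskara et al. (2010). Chlamtáč, Dinitz, and Makarychev (2017) conjectured it for hypergraphs with an adversarial planted part. We assume the random version above, for which Dhawan, Mao, and Wein (2023) proved that all polynomial tests of degree $N^{o(1)}$ fail.

Fix an integer $d\ge2$. For positive integer constants $\tau,\beta$ and a constant $0<\eta\le\frac12$, set
$$b=N^{1/d},\quad\gamma=1/d,\quad r=2\tau,\quad\kappa=r-\beta,\quad\alpha=(\beta+\eta)/d.$$
Then $q=b^{-\beta-\eta}$, and Conjecture 1 applies whenever $\kappa\ge2$. Hidden constants may now depend on these parameters, and *w.h.p.* means with probability $1-o(1)$. W.h.p., both models have $\Theta(b^{d\kappa})$ edges, and the planted set has $\Theta(b)$ vertices and spans $\Theta(b^{\kappa-\eta})$ edges.

A random subset of a grid is expensive to connect. We therefore use hypergraph vertices as *digits* of locations, so that the planted set becomes a self-similar set that is cheap to connect.

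Identify $[N]$ with a subset of $\{0,\dots,\lceil b\rceil-1\}^d$, and define
$$\pi(x_1,\dots,x_\tau)=\sum_{j=1}^\tau\lceil b\rceil^{\tau-j}x_j.$$
This map is an injection into the grid $\Lambda=\{0,\dots,\lceil b\rceil^\tau-1\}^d$. An $r$-set $\{v_1<\dots<v_r\}$ becomes the request from $\pi(v_1,\dots,v_\tau)$ to $\pi(v_{\tau+1},\dots,v_r)$. Different $r$-sets give different requests, and each request has length at least 1. All vehicles start at the point $0$.

**Lemma 8.** *If $|Z|\le2b$, one vehicle can serve any set of at most $k$ requests given by $r$-subsets of $Z$ with length $\mathcal O(b^{\tau+1})$.*

*Proof.* For each tuple in $Z^\tau$, join the consecutive partial sums in the definition of $\pi$, starting from $0$. Level $j$ has at most $|Z|^j$ segments, each of length $\mathcal O(b^{\tau-j+1})$. The resulting graph is connected and has weight $\mathcal O(b^{\tau+1})$. Follow its tour twice. □

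### Case $n>mk$

**Theorem 3.** *Assume Conjecture 1. For every fixed integer $d\ge2$ and every $\varepsilon>0$, no polynomial-time algorithm has expected ratio $k^{1/2-1/(2d)-\varepsilon}\,\mathrm{polylog}\,n$ for the RSAP in $\mathbb R^d$ with $m=1$ and $n>k$.*

*Proof.* We may assume that $\varepsilon$ is small. Take $\tau=(d+1)z$, $\beta=2z$, and $\eta=\frac12$, where $z$ is an integer. Then $\kappa=2dz$, $p=b^{-\kappa}$, and $\kappa(\frac12-\frac1{2d})=\kappa-\tau$. Choose $z$ so that $\varepsilon\kappa\ge7$. Turn every edge into a request, and set $k=\lfloor b^{\kappa-1}\rfloor$ and $a=\lfloor b^{\kappa-2}\rfloor$. W.h.p., $n>k$.

In the planted model, $Z$ spans at least $k$ edges w.h.p., so $\mathrm{OPT}=\mathcal O(b^{\tau+1})$ by Lemma 8. The supposed algorithm then has expected length at most $b^{\kappa-6}\,\mathrm{polylog}\,b=o(a)$.

In the null model, fix $a$ grid points. At most $a^2$ of the $r$-sets have both endpoints among them. The probability that at least $k$ of these are edges is at most $(\mathrm e\,a^2p/k)^k\le2^{-k}$. There are at most $|\Lambda|^a=2^{o(k)}$ choices of the points. Hence, w.h.p., every feasible route visits more than $a$ grid points and has length at least $a$.

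Comparing the returned length with $a/2$ distinguishes the models. □

### Case $n=mk$

When all requests must be served, one planted group barely affects OPT. We therefore add many planted groups of our own. An algorithm cannot tell the hidden group from ours, so a good solution must reveal information about it too.

Take $\tau=(d+3)z$ and $\beta=4z$. Then $\kappa=2(d+1)z$ and $\kappa(\frac12-\frac1{d+1})=\kappa-\tau$. Set
$$k=\lceil b^\kappa\rceil,\quad M=\lceil N^r/b^{2\kappa}\rceil,\quad\ell=d\kappa r,\quad\eta=1/\ell.$$
Suppose that a polynomial-time algorithm $\mathcal A$ has expected ratio $k^{1/2-1/(d+1)-\varepsilon}\,\mathrm{polylog}\,n$ for $n=mk$. Choose the integer $z$ so that $\varepsilon\kappa\ge7$.

A *chain* is a sequence of $\lambda=\kappa+\beta\ell$ distinct vertices $v_1,\dots,v_\lambda$. Its *windows* are the $r$-sets $\{v_{\beta j+1},\dots,v_{\beta j+r}\}$ for $0\le j<\ell$.

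**Algorithm 4: TEST**

1. Put each input edge into $\mathcal E'$ or $\mathcal E''$ by an independent fair coin.
2. Let $q'=(q-p)/(2-p)$. Independently for $j=2,\dots,M$, sample a set $Z_j$ distributed as $Z$. Include each of its $r$-subsets in $\mathcal E_j$ independently with probability $q'$.
3. Turn the set $\mathcal E'\cup\mathcal E_2\cup\dots\cup\mathcal E_M$ into requests, listed in lexicographic order. Create one vehicle per request, add requests from $0$ to $0$ until $n=mk$, and run $\mathcal A$.
4. If the solution is longer than $Mb^{\kappa-4}$, set $\Phi=\emptyset$. Otherwise, let $\Phi$ contain every $r$-set whose two endpoints are visited by a common route of length in $[1,b^{\kappa-2}]$.
5. Answer "planted" if and only if some chain has all its windows in $\Phi\cap\mathcal E''$.

TEST runs in polynomial time because $\lambda$ is constant. A route of length $x\ge1$ visits at most $2x$ grid points, so
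$$|\Phi|\le4b^{\kappa-2}\cdot Mb^{\kappa-4}=\mathcal O(N^r/b^6).\tag{2}$$

In the planted model, $(Z,\mathcal E')$ has the same law as $(Z_1,\mathcal E_0\cup\mathcal E_1)$. Here $(Z_1,\mathcal E_1)$ is one more sample as in Step 2, and $\mathcal E_0$ is an independent random hypergraph of density $p/2$. This holds because $(1-p/2)(1-q')=1-q/2$. We use this representation in the next two lemmas.

**Lemma 9.** *In the planted model, w.h.p., the solution in Step 3 has length at most $Mb^{\kappa-4}$.*

*Proof.* By Chernoff bounds, w.h.p., $|\mathcal E_0|=\mathcal O(b^{d\kappa})$, and all $j\ge1$ satisfy $|Z_j|\le2b$ and $|\mathcal E_j|\le k$. Lemma 8 then serves $\mathcal E_1\cup\dots\cup\mathcal E_M$ with length $\mathcal O(Mb^{\tau+1})$.

For the remaining requests of $\mathcal E_0$, cut a unit-step Hamiltonian path of $\Lambda$ into $g=\lceil b^{(d-1)\kappa/2}\rceil$ nearly equal pieces. Serve the requests of each ordered pair of pieces separately. This takes at most $g^2+|\mathcal E_0|/k=\mathcal O(g^2)$ vehicles. Each travels $\mathcal O(b^{d\tau}/g+b^\tau)=\mathcal O(b^{d\tau}/g)$, as $\kappa\le2\tau$. The total is $\mathcal O(gb^{d\tau})=\mathcal O(Mb^\tau)$, since $(d+3)\kappa=2(d+1)\tau$.

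The padding requests fill the remaining seats for free. Thus $\mathrm{OPT}=\mathcal O(Mb^{\tau+1})$, and $\mathcal A$ has expected length at most $Mb^{\kappa-6}\,\mathrm{polylog}\,b$. Markov's inequality finishes the proof. □

The next proof is an Occam's razor argument (Blumer et al. 1987).

**Lemma 10.** *In the planted model, w.h.p., all but $o(b^r)$ of the $r$-subsets of $Z$ belong to $\Phi$.*

*Proof.* For a family $\Phi'$ of $r$-sets, let $\mu_j(\Phi')$ count the $r$-subsets of $Z_j$ outside $\Phi'$. Call $\Phi'$ *bad* if $\sum_{j=1}^M\mu_j(\Phi')\ge Mb^{r-1}$.

The family $\Phi$ is determined by a list of nonempty sets of grid points with total size at most $2Mb^{\kappa-4}$. It therefore has only $\exp(\mathcal O(Mb^{\kappa-4}\log b))$ possible values.

Condition on $Z_1,\dots,Z_M$. For a fixed bad $\Phi'$, the sum $\sum_{j\ge1}|\mathcal E_j\setminus\Phi'|$ is binomial with mean $\Omega(Mb^{\kappa-1-\eta})$. It falls below half its mean with probability $\exp(-\Omega(Mb^{\kappa-1-\eta}))$. By a union bound, w.h.p., every bad possible value $\Phi'$ satisfies
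$$\sum_{j\ge1}|\mathcal E_j\setminus\Phi'|=\Omega(Mb^{\kappa-3/2}).\tag{3}$$

Under the event of Lemma 9, every non-padding request outside $\Phi$ is served by a route longer than $b^{\kappa-2}$. There are at most $M/b^2$ such routes, and they serve $\mathcal O(Mb^{\kappa-2})$ requests. The number of sets $\mathcal E_1,\dots,\mathcal E_M$ containing a fixed $r$-set is binomial with mean $M(b/N)^rq'=\mathcal O(b^{-\kappa})$. So w.h.p. every $r$-set lies in $\mathcal O(1)$ of them. Hence $\sum_{j\ge1}|\mathcal E_j\setminus\Phi|=\mathcal O(Mb^{\kappa-2})$, and (3) shows that w.h.p. $\Phi$ is not bad.

The algorithm $\mathcal A$ sees only the union of the sets $\mathcal E_j$. The variables $\mu_1(\Phi),\dots,\mu_M(\Phi)$ are therefore exchangeable, and
$$\mathbb E\big[\mu_1(\Phi)\cdot\mathbf 1\{\Phi\text{ is not bad}\}\big]\le b^{r-1}.$$
By Markov's inequality, $\mu_1(\Phi)\le b^{r-1/2}$ w.h.p. □

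**Lemma 11.** *TEST is correct w.h.p. in both models.*

*Proof.* Condition on $\mathcal E'$ and $\Phi$, and also on $Z$ in the planted model. The $r$-sets outside $\mathcal E'$ then belong to $\mathcal E''$ independently. The probability is $q/(2-q)=\Theta(q)$ for subsets of $Z$, and $p/(2-p)\le p$ otherwise.

Consider the null model. Taking every $r$-th window of a chain gives $d\kappa$ disjoint windows. By (2), only $\mathcal O(N^\lambda b^{-6d\kappa})$ chains have all their windows in $\Phi$. The expected number of chains accepted in Step 5 is thus
$$\mathcal O(N^\lambda b^{-6d\kappa}p^\ell)=\mathcal O(b^{-5d\kappa})=o(1).$$

Consider the planted model. W.h.p., $|Z|=\Theta(b)$ and $\mathcal E'$ contains $o(b^r)$ subsets of $Z$. By Lemma 10, $\Theta(b^\lambda)$ chains in $Z$ then have all their windows in $\Phi\setminus\mathcal E'$. Let $Y$ count those that are accepted, so that $\mathbb E[Y]=\Theta(b^\lambda q^\ell)$.

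Any $j\ge1$ windows of a chain cover at least $\kappa+\beta j$ vertices. Hence $\mathcal O(b^{2\lambda-\kappa-\beta j})$ pairs of chains in $Z$ share exactly $j$ windows. Pairs that share none are independent. It follows that
$$\frac{\mathrm{Var}[Y]}{\mathbb E[Y]^2}=\mathcal O\Big(\sum_{j=1}^\ell b^{-\kappa-\beta j}q^{-j}\Big)=\mathcal O(b^{-\kappa+\eta\ell})=o(1).$$
By Chebyshev's inequality, $Y>0$ w.h.p. □

Lemma 11 contradicts Conjecture 1, which proves our last theorem.

**Theorem 4.** *Assume Conjecture 1. For every fixed integer $d\ge2$ and every $\varepsilon>0$, no polynomial-time algorithm has expected ratio $k^{1/2-1/(d+1)-\varepsilon}\,\mathrm{polylog}\,n$ for the RSAP in $\mathbb R^d$ with $n=mk$, even if all vehicles start at one point.*

## Conclusion and Discussion

When the origins have fixed dimension $d>1$, the exponent of $k$ for the RSAP drops from $\frac12$ to $\frac12-\frac1{2d}$. Under Conjecture 1, this exponent is optimal in $\mathbb R^d$ for the overbooked case, and the optimal exponent for $n=mk$ is $\frac12-\Theta(1/d)$.

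We did not determine the exact exponent for $n=mk$. In the plane, our bounds are $1/6$ and $1/4$. The reduction loses because it must also serve the background edges $\mathcal E_0$, and we see no way to avoid this cost under Conjecture 1.

The algorithms have not been evaluated experimentally. For $n=mk$, ALG.A needs only primal-dual forest algorithms and one matching, so it could be tested directly. For $n<mk$, it inherits a very large constant from the ARP algorithm.
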